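\documentclass[10pt]{amsart}
\usepackage[text={420pt,660pt},centering]{geometry}
\usepackage{amssymb,mathrsfs}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bE}{\mathbf E}
\newcommand{\bP}{\mathbf P}
\newcommand{\sS}{\mathscr S}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
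\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Hopf}{Hopf}

\begin{document}

\title[Finite-size corrections for non-convex spin glasses]{Finite-size corrections to the free energy of\\ non-convex multi-species Ising spin glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For multi-species spin glasses with $N$ centered $\pm1$ spins, at any positive temperature and with no convexity assumption, we prove that the free energy is within $O(N^{-4/7})$ of the Hopf formula with the same species proportions. The previous bound was $O(N^{-1/4})$. For the moment of order $\gamma\in(0,1)$ of the partition function, the corresponding error is $O(\gamma^{-1/3}N^{-2/3})$. If a Lipschitz function of the magnetizations, such as an external field, is added to the energy, the error is $O(\sqrt{\log N/N})$, and the exponent $1/2$ is optimal over this class of functions.
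\end{abstract}

\maketitle

\section{Introduction}

Our purpose is to estimate how far the free energy of a multi-species spin glass with $N$ Ising spins is from its limit. The models are as follows. We split $\{1,\dots,N\}$ into nonempty sets $(I_s)_{s\in\sS}$ indexed by a finite set $\sS$, and for $\sigma,\sigma'\in\{-1,1\}^N$ we put
\[
\lambda_s=\frac{|I_s|}{N},\qquad R_s(\sigma,\sigma')=\frac1N\sum_{i\in I_s}\sigma_i\sigma_i',\qquad \lambda=(\lambda_s)_{s\in\sS},\qquad R=(R_s)_{s\in\sS}.
\]
Let $\xi:\R^\sS\to\R$ be an everywhere convergent power series with nonnegative coefficients and $\xi(0)=0$. It need not be convex; the bipartite model is the case $\xi(x_1,x_2)=x_1x_2$. Linear terms in $\xi$ represent a centered Gaussian external field. Let $H_N$ be the centered Gaussian field with covariance $N\xi(R(\sigma,\sigma'))$. For $t\ge0$, the partition function and the free energy are
\begin{equation}\label{e.Z}
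Z_N=\sum_{\sigma\in\{-1,1\}^N}2^{-N}\exp\big(\sqrt{2t}H_N(\sigma)-Nt\xi(\lambda)\big),\qquad \overline F_N(t,0)=-\frac1N\E\log Z_N.
\end{equation}
We write $\cQ$ for the set of bounded right-continuous paths $q:[0,1)\to\R_+^\sS$ with nondecreasing coordinates. Section~\ref{s.enriched} recalls the definition of the enriched free energy $\overline F_N(t,q)$ for $q\in\cQ$. At $t=0$ it equals $\psi(q)=\sum_s\lambda_s\psi_\circ(q_s)$, where $\psi_\circ$ is the free energy of one spin. Chen, Issa and Mourrat \cite[Theorem~1.1]{CIM} proved that the limit of $\overline F_N(t,q)$ is given by the Hopf formula
\begin{equation}\label{e.f}
f(t,q)=\sup_{p\in\cQ}\inf_{r\in\cQ}\Big\{\psi(r)+\int_0^1\big(p\cdot(q-r)+t\xi(p)\big)\Big\}.
\end{equation}
We always evaluate this formula at the actual proportions $\lambda$. Replacing them by limiting proportions $\lambda_\infty$ changes it by $O(|\lambda-\lambda_\infty|)$, see \cite[Lemma~3.3]{CIM}. The best bound on $|\overline F_N-f|$ that we know of for these models is $O(N^{-1/4})$, due to Camilli, Contucci and Mingione \cite[Theorem~2]{CCM}; see also \cite{BM}.

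In the whole paper, $C_\xi$ is a constant depending only on $\sS$ and $\xi$, and $C$ may also depend on an upper bound for $t+|q|_{L^\infty}$. Neither depends on $N$ or on the partition.

\begin{theorem}\label{t.main}
For every $N\ge1$, $t\ge0$ and $q\in\cQ$, we have
\[
0\le \overline F_N(t,q)-f(t,q)\le\min\big\{CN^{-4/7},\ C_\xi\, t\,N^{-1/2}\big\}.
\]
\end{theorem}

The second bound is uniform in $q$, so it extends by continuity to all integrable paths. We do not know whether the exponent $4/7$ is optimal.

We reach this exponent through fractional moments. For $\gamma\in(0,1)$, let $F_N^\gamma(t,0)=-(\gamma N)^{-1}\log\E Z_N^\gamma$. This quantity also has an enriched version $F_N^\gamma(t,q)$, with an initial condition $\psi^\gamma(q)=\sum_s\lambda_s\psi^\gamma_\circ(q_s)$. We set $F_N^0=\overline F_N$, $\psi^0=\psi$, and
\[
f^\gamma(t,q)=\sup_{p\in\cQ}\inf_{r\in\cQ}\Big\{\psi^\gamma(r)+(1-\gamma)\int_0^1\big(p\cdot(q-r)+t\xi(p)\big)\Big\}.
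\]

\begin{theorem}[Fractional moments]\label{t.frac}
For every $N\ge1$, $t\ge0$, $q\in\cQ$ and $\gamma\in(0,1)$, we have
\[
0\le F_N^\gamma(t,q)-f^\gamma(t,q)\le\min\big\{CN^{-4/7},\ C_\xi\, t\,\gamma^{-1/3}N^{-2/3}\big\}.
\]
The map $\gamma\mapsto f^\gamma(t,q)$ is concave on $[0,1)$ and has a $C$-Lipschitz derivative.
\end{theorem}

Because $4/7>1/2$, these estimates are accurate enough to see the Gaussian fluctuations of $\log Z_N$. Let $\varsigma^2=-2\partial_\gamma f^\gamma(t,0)|_{\gamma=0}$, which depends only on $\xi$, $t$ and $\lambda$.

\begin{corollary}[Fluctuations]\label{c.fluct}
We have $\Var(\log Z_N)\le\varsigma^2N+CN^{5/7}$, and $\varsigma^2=0$ if and only if $t\nabla\xi(0)=0$. As $N\to\infty$ with $\lambda$ fixed, $N^{-1/2}(\log Z_N+Nf(t,0))$ converges in law to a centered Gaussian variable of variance $\varsigma^2$.
\end{corollary}

We next drop the assumption that the spins are centered. Let $G:[-1,1]^\sS\to\R$ be Lipschitz, and let $\overline F{}_N^G(t,q)$ be the free energy obtained by adding $NG\big((N^{-1}\sum_{i\in I_s}\sigma_i)_{s\in\sS}\big)$ to the energy. Let $\psi_\circ(\cdot\,;y)$ be the free energy of one spin in the deterministic field $y$. Following Boursier and Mourrat \cite{BM}, for $b\in[-1,1]$ and $a\in[-1,1]^\sS$ we set
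\begin{equation}\label{e.psia}
\varphi_b=\sup_{y\in\R}\{\psi_\circ(\cdot\,;y)+by\},\qquad\psi_a(q)=\sum_s\lambda_s\varphi_{a_s}(q_s).
\end{equation}
We define $f_a$ by \eqref{e.f} with $\psi_a$ in place of $\psi$, and write $\lambda a=(\lambda_sa_s)_{s\in\sS}$.

\begin{theorem}[Non-centered spins]\label{t.field}
For every $N\ge1$, $t\ge0$ and $q\in\cQ$, we have
\[
\Big|\overline F{}^G_N(t,q)-\inf_{a\in[-1,1]^\sS}\{f_a(t,q)-G(\lambda a)\}\Big|\le C\sqrt{\frac{\log(2N)}N},
\]
where $C$ also depends on the Lipschitz constant of $G$. There is a model with quadratic $G$ for which the left side is at least $cN^{-1/2}$ for all $N$, with $c>0$.
\end{theorem}

For linear $G$, the limit was identified in \cite{BM}. The example is the random-field Curie--Weiss model, and we make no optimality claim for linear $G$.

Let us outline the proof of Theorem~\ref{t.main}. The free energy solves a Hamilton--Jacobi equation up to an error governed by the variance of the overlap. In \cite{BCHIM,CCM}, this variance is bounded by $C(\epsilon N)^{-1/3}$ for paths of slope at least $\epsilon$. Imposing such a slope costs $\epsilon$, whence the rate $N^{-1/4}$. We proceed differently.

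(1) The inequality $F_N^\gamma\ge f^\gamma$ follows quickly from the finite-volume convexity principle of~\cite{BCHIM}.

(2) For the converse, we do not modify the path. We touch $F_N^\gamma$ from above by a cone with apex above $(t,q)$ whose base is the initial condition. At a contact point, the second-order condition bounds the spin-glass susceptibility at every level of the hierarchy, even where the path is flat.

(3) Given this bound, we show that the variance of the overlap is of order $\gamma^{-1/3}N^{-2/3}$. The Brascamp--Lieb inequality controls averages over windows of levels. A conditional monotonicity traps each level between two adjacent windows, and a maximal function selects their width.

(4) This estimate degenerates as $\gamma\to0$. However, $F_N^\gamma-f^\gamma$ is nonnegative and semiconcave in $\gamma$, so we can extrapolate from $\gamma\simeq N^{-2/7}$ to $\gamma=0$ at a cost of order $\gamma^2$.

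\medskip
\noindent\textbf{Related works.}
For convex $\xi$, the limit free energy is given by the Parisi formula \cite{Gue,Tal,PanMS}. The Hamilton--Jacobi approach to non-convex models goes back to \cite{Mou}, where contact points are already used to bound second derivatives of the free energy. After \cite{CIM}, the limit was identified for spherical spins in \cite{CM}, for Ising spins in a field in \cite{BM}, and for vector spins in \cite{BCHIM}.

Two of our tools are taken from recent papers. The first is the Brascamp--Lieb inequality applied conditionally on a sampled configuration, with a symmetry to remove the conditioning. It was introduced by Aronow and Lopatto \cite{AL}, who also work with intervals of levels and with positive moments, and it was adapted to multi-species models and to fixed magnetizations in \cite{BM}. The second is the joint convexity of the free energy under a transitive symmetry \cite[Theorem~5.1 and Proposition~5.5]{BCHIM}. We prove the versions of both that we need. Our contribution lies in steps (2)--(4), apart from the Brascamp--Lieb estimate, and in the quantitative comparison of ensembles in Section~\ref{s.field}.

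For the Sherrington--Kirkpatrick model without field, \cite{AL} contains bounds on the finite-size correction and a low-temperature variance bound of order $N^{7/15}$; we claim no improvement for that model. Limits of fractional moments were computed in \cite{TalLD} for one species, and for quadratic $\xi$ they are a case of the multiscale formula \cite[Proposition~4]{CCM}. For one species, superconcentration without field is due to Chatterjee \cite{Cha}, and a central limit theorem for even models in a field to Chen, Dey and Panchenko \cite{CDP}. The concavity of $F_N^\gamma$ in $\gamma$ comes from the argument of Auffinger and Chen \cite{AC}; see also \cite{Chen}.

\medskip
\noindent\textbf{Organization of the paper.}
Section~\ref{s.enriched} defines $F_N^\gamma$ and computes its derivatives, and Section~\ref{s.convex} proves its convexity. Section~\ref{s.hopf} rewrites the Hopf formula and gives the lower bound. Steps (3) and (2) are carried out in Sections~\ref{s.conc} and~\ref{s.upper}. Section~\ref{s.main} contains step (4) and the proofs of Theorems~\ref{t.main} and~\ref{t.frac} and of Corollary~\ref{c.fluct}. Theorem~\ref{t.field} is proved in Section~\ref{s.field}.

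\section{The enriched free energy and its derivatives}\label{s.enriched}

We fix $\gamma\in[0,1)$ and a nonzero weight $w:\{-1,1\}^N\to\R_+$. When $k+1$ is a power of $2$, we let $\cQ^k$ be the cone of paths in $\cQ$ that take a constant value $q_j$ on $[\frac j{k+1},\frac{j+1}{k+1})$ for $0\le j\le k$. The elements of these cones are called \textbf{step paths}. We set
\[
q_{-1}=0,\qquad\delta=\frac{1-\gamma}{k+1},\qquad m_j=\gamma+j\delta\quad(0\le j\le k+1).
\]
For $q\in\cQ^k$ and independent standard Gaussians $(z_{j,i})$, let
\[
\mathcal H(\sigma)=\sqrt{2t}H_N(\sigma)+\sum_{j=0}^k\sum_{s\in\sS}\sqrt{2(q_{j,s}-q_{j-1,s})}\sum_{i\in I_s}z_{j,i}\sigma_i .
\]
This is a linear function of a finite-dimensional standard Gaussian vector $g=(g_0,\dots,g_k)$, where $g_0$ encodes $H_N$ and $z_0$, and $g_j=z_j$ for $j\ge1$. We define
\begin{equation}\label{e.rec}
X_k=\log\sum_\sigma w(\sigma)e^{\mathcal H(\sigma)}-Nt\xi(\lambda)-N\lambda\cdot q_k,\qquad X_{j-1}=\frac1{m_j}\log\E_{g_j}e^{m_jX_j},
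\end{equation}
with $X_{-1}=\E X_0$ if $\gamma=0$, and we set $F^\gamma_w(t,q)=-X_{-1}/N$. Refining the grid only inserts steps of variance zero, and does not change this value. For $w=2^{-N}$ we write $F^\gamma_N$; then $F_N^0$ is the enriched free energy $\overline F_N$ of \cite{CIM}. The function $\psi_\circ^\gamma$ corresponds to one spin, $t=0$ and $w=1/2$, and $\psi_\circ^\gamma(\cdot\,;y)$ corresponds to $w(\sigma)=e^{y\sigma}/2$. We omit the superscript when $\gamma=0$.

We call $w$ \textbf{homogeneous} if $w=2^{-N}\mathbf 1_\Sigma$, where $\Sigma$ is either the whole cube or a nonempty slice
\[
\Sigma_a=\Big\{\sigma:\ \sum_{i\in I_s}\sigma_i=a_s|I_s|\ \text{ for every } s\Big\}.
\]
A group of isometries preserving the overlaps then acts transitively on $\Sigma$: the sign changes for the cube, and the permutations within species for a slice.

Let $\bP$ be the following law of $(g,\sigma)$, with expectation $\bE$. For $j=0,\dots,k$ in turn, we sample $g_j$ with density $e^{m_j(X_j-X_{j-1})}$ with respect to the Gaussian measure. We then sample $\sigma$ with probability proportional to $w(\sigma)e^{\mathcal H(\sigma)}$. By summation by parts, the density of $\bP$ is a constant multiple of
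\begin{equation}\label{e.density}
w(\sigma)\exp\Big(-\frac{|g|^2}2+\mathcal H(\sigma)-\delta\sum_{j=0}^kX_j\Big).
\end{equation}
Let $\cF_j$ be the $\sigma$-field generated by $g_0,\dots,g_j$. We write $\la\cdot\ra_j$ for the average over two independent samples $\sigma,\sigma'$ from $\bP(\sigma\in\cdot\mid\cF_j)$.

Fix a species $s$, which is left implicit in the following notation, and write $\sigma_s=(\sigma_i)_{i\in I_s}$. We add $x\cdot\sigma_s$ to $\mathcal H(\sigma)$, with $x\in\R^{I_s}$. By H\"older's inequality, each $X_j$ is jointly convex in $(g,x)$. At $x=0$ we set
\[
M_j=\bE[\sigma_s\mid\cF_j],\qquad M_{k+1}=\sigma_s,\qquad\Gamma_j=\Cov(\sigma_s\mid\cF_j),\qquad A_j=\nabla_x^2X_j.
\]
Differentiating \eqref{e.rec} gives $\nabla_xX_j=M_j$ and $A_{j-1}=\bE[A_j\mid\cF_{j-1}]+m_j\Cov(M_j\mid\cF_{j-1})$. Hence, for $-1\le j\le k$,
\begin{equation}\label{e.A}
A_j=\sum_{i=j+1}^{k+1}m_i\,\bE\big[(M_i-M_{i-1})^{\otimes2}\mid\cF_j\big],\qquad\text{and so}\qquad m_{j+1}\Gamma_j\le A_j\le\Gamma_j.
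\end{equation}
Matrices carry the Frobenius norm; $N^{-1}\bE|A_j|^2$ is the susceptibility mentioned in the introduction. Finally, we set
\[
P_{j,s}=P_{j,s}(t,q)=\bE\la R_s\ra_j=N^{-1}\bE|M_j|^2.
\]
Since $(M_j)$ is a martingale, $P$ belongs to $\cQ^k$, and $P\le\lambda$ coordinatewise.

\begin{lemma}[Derivatives]\label{l.der}
The function $F=F_w^\gamma$ is smooth on $\R_+\times\cQ^k$, up to the boundary, and
\begin{gather}
\partial_tF=\delta\sum_{j=0}^k\bE\la\xi(R)\ra_j,\qquad\partial_{q_{j,s}}F=\delta P_{j,s},\label{e.der1}\\
\Big|\partial_{q_{j,s}}P_{j,s}-\frac2N\bE|A_j|^2\Big|\le6\delta N.\label{e.der2}
\end{gather}
\end{lemma}

In particular, $F$ is Lipschitz in $q$ for the $L^1$ norm, and we extend it to $\cQ$ by continuity.

\begin{proof}
As a function of the vector of energies, each $X_j$ has bounded derivatives of every positive order. Smoothness thus follows from the heat equation.

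Let $\mu_j$ be the law of $\sigma$ given $\cF_j$, seen as a vector, and let $\mu_{k+1}$ be the Dirac mass at $\sigma$. The gradient of $X_0$ in the energies is $\mu_0$, and its Hessian is given by \eqref{e.A} with $\mu_i$ in place of $M_i$. Write $\beta_j=\bE\la\xi(R)\ra_j$ and $\beta_{k+1}=\xi(\lambda)$. The heat equation gives
\[
\partial_tF=\xi(\lambda)-m_0\beta_0-\sum_{i=1}^{k+1}m_i(\beta_i-\beta_{i-1})=\delta\sum_{j=0}^k\beta_j.
\]

We now view $X_j$ as a function $\Phi$ of $H_N$ and of the field accumulated up to step $j$. Let $\nabla$ and $\Delta$ act on the coordinates of this field in $I_s$, and let $\partial$ be the derivative in $q_{j,s}$. Raising $q_{j,s}$ lowers the variance of step $j+1$, so
\[
\partial\Phi=-\Delta\Phi-m_{j+1}|\nabla\Phi|^2.
\]
This also holds for $j=k$, where both sides equal $-|I_s|$. Raising $q_{j,s}$ also raises the variance of step $j$. For a smooth function $\phi$ of the same variables with bounded derivatives, we therefore have
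\begin{equation}\label{e.heat}
\partial\,\E_{g_j}[\phi e^{m_j\Phi}]=\E_{g_j}\big[e^{m_j\Phi}\big(\partial\phi+\Delta\phi+2m_j\nabla\Phi\cdot\nabla\phi-m_j\delta\phi|\nabla\Phi|^2\big)\big].
\end{equation}
The choice $\phi=1$, or a direct computation if $m_j=0$, gives $\partial X_i=-\delta\,\bE[|M_j|^2\mid\cF_i]$ for $i=j-1$. By \eqref{e.rec}, the same holds for every $i<j$. The case $i=-1$ completes \eqref{e.der1}.

For $\phi=|\nabla\Phi|^2$, we have
\[
NP_{j,s}=\E\big[D\,\E_{g_j}[\phi e^{m_j\Phi}]\big],\qquad D=\exp\Big(-\gamma X_{-1}-\delta\sum_{0\le i<j}X_i\Big),
\]
and $|\partial\log D|\le\delta N$. The first three terms in the parenthesis in \eqref{e.heat} add up to $2|A_j|^2-4\delta M_j\cdot A_jM_j$. Since $\phi\le N$ and $\tr A_j\le N$, we obtain \eqref{e.der2}.
\end{proof}

\begin{lemma}[Dependence on $\gamma$]\label{l.gamma}
For every weight $w$, the map $\gamma\mapsto F^\gamma_w(t,q)$ is concave and $C$-Lipschitz on $[0,1)$, with $C$ independent of $w$.
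\end{lemma}

\begin{proof}
We argue as in \cite{AC}, and may assume that $q\in\cQ^k$. Let $\ell_j$ be the Lipschitz constant of $X_k$ in $g_j$, so that $\sum_j\ell_j^2\le\E\mathcal H(\sigma)^2\le CN$. We realize $g_j$ as the increment of a Brownian motion over the time interval $[j,j+1]$. Then
\begin{equation}\label{e.control}
X_{-1}=\max_v\E\Big[X_k\Big(\big(g_j+m_j\textstyle\int_j^{j+1}v\big)_{j\le k}\Big)-\displaystyle\sum_{j=0}^k\frac{m_j}2\int_j^{j+1}|v|^2\Big],
\end{equation}
where $v$ is progressively measurable with $|v|\le\ell_j$ on $[j,j+1]$. Indeed, let $\Phi$ solve $\partial_u\Phi+\frac12(\Delta_{g_j}\Phi+m_j|\nabla_{g_j}\Phi|^2)=0$ on each $[j,j+1]$, with terminal value $X_k$. The Cole--Hopf formula gives $\Phi(0,0)=X_{-1}$. By It\^o's formula, the expectation in \eqref{e.control} equals $X_{-1}-\sum_j\frac{m_j}2\E\int_j^{j+1}|v-\nabla_{g_j}\Phi|^2$. The feedback control $v=\nabla_{g_j}\Phi$ is allowed, since this gradient is Lipschitz and bounded by $\ell_j$.

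The function $X_k$ is convex and does not depend on $\gamma$, and $m_j$ is affine in $\gamma$ with slope in $[0,1]$. For each $v$, the expectation in \eqref{e.control} is thus convex and $\frac32\sum_j\ell_j^2$-Lipschitz in $\gamma$.
\end{proof}

\section{Convexity of the free energy}\label{s.convex}

\begin{proposition}\label{p.convex}
If $w$ is homogeneous, then $F_w^\gamma$ is convex on $\R_+\times\cQ$.
\end{proposition}

For slices and $\gamma=0$, this is a case of \cite[Theorem~5.1]{BCHIM}. We also need the full cube and $\gamma>0$, so we give a proof. The strategy, including the truncation of the cascade, is that of \cite{BCHIM}.

\begin{lemma}\label{l.concave}
Let a group act transitively on a finite set $\Omega$. Let $W$ be a random vector in $\R^\Omega$ with an invariant log-concave law, and let $Y^K$ be an independent centered Gaussian vector with covariance $K$. Then $K\mapsto\E\log\sum_\omega\exp(W_\omega+Y^K_\omega)$ is concave on the set of invariant covariance matrices.
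\end{lemma}

\begin{proof}
\emph{Step 1. The second derivative.}
By continuity we may assume that $K$ is positive definite. Then $y=W+Y^K$ has a smooth invariant density $e^{-V}$, and $V$ is convex by Pr\'ekopa's theorem. Let $\mu_\omega=e^{y_\omega}/\sum_\tau e^{y_\tau}$, and let $\bar e_\omega=e_\omega-\mu$, where $(e_\omega)$ is the canonical basis. In this proof, $\la\cdot\ra$ averages over independent $\omega,\tau$ of law $\mu$, and $\|\cdot\|^2=\E\la|\cdot|^2\ra$. For an invariant symmetric matrix $K'$, set
\[
b_\omega=\bar e_\omega\cdot K'\mu,\qquad c_{\omega\tau}=\bar e_\omega\cdot K'\bar e_\tau.
\]
The fourth derivative of $\log\sum_\omega e^{y_\omega}$ is the fourth cumulant of $e_\omega$ under $\mu$. The second derivative of our function in the direction $K'$ is therefore
\[
\tfrac14\E\big[\la c_{\omega\omega}^2\ra-\la c_{\omega\omega}\ra^2-2\la c_{\omega\tau}^2\ra\big]=\|b\|^2-\tfrac12\|c\|^2.
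\]
Here we used that $c_{\omega\omega}=K'_{\omega\omega}-\mu\cdot K'\mu-2b_\omega$, and that the diagonal of $K'$ is constant. We must show that $2\|b\|^2\le\|c\|^2$.

\emph{Step 2. A Bochner inequality.}
Let $U_\omega=V-\log\mu_\omega$. For a family $u=(u_\omega)$ of smooth compactly supported functions of $y$, set
\[
h_\omega=(\mathsf Du)_\omega=\nabla u_\omega-\la\nabla u\ra,\qquad(\cL u)_\omega=-e^{U_\omega}\dv(e^{-U_\omega}h_\omega),\qquad T_{\omega\tau}=h_\omega\cdot\bar e_\tau.
\]
Two integrations by parts give
\[
\|\cL u\|^2=\E\big\la\tr\big((\nabla h_\omega)^2\big)+h_\omega\cdot\nabla^2U_\omega h_\omega\big\ra.
\]
We have $\nabla^2U_\omega\ge\la\bar e_\tau\otimes\bar e_\tau\ra$. Also, $\nabla h_\omega=S_\omega-\la\bar e_\tau\otimes h_\tau\ra$, where $S_\omega=\nabla^2u_\omega-\la\nabla^2u\ra$ is symmetric and has mean zero under $\mu$. Writing $T^{\rm sym}$ for the symmetric part of $T$, we deduce that
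\[
\|\cL u\|^2\ge\E\la T_{\omega\tau}T_{\tau\omega}+T_{\omega\tau}^2\ra=2\|T^{\rm sym}\|^2.
\]
Since $\la h\ra=0$, the kernel $T$ is centered in each of its variables, and
\begin{equation}\label{e.dual}
\E\la b\,\cL u\ra=\E\la h_\omega\cdot\nabla b_\omega\ra=\E\la K'_{\omega\tau}T_{\omega\tau}\ra=\E\la c_{\omega\tau}T^{\rm sym}_{\omega\tau}\ra\le2^{-1/2}\|c\|\,\|\cL u\|.
\end{equation}

\emph{Step 3. The range of $\cL$.}
By \eqref{e.dual}, it suffices to show that $b$ lies in the closure of the range of $\cL$. Let $\phi$ be orthogonal to this range, with $\|\phi\|<\infty$; we show that it is orthogonal to $b$. Since $\la\cL u\ra=\la b\ra=0$, we may assume that $\la\phi\ra=0$. In the sense of distributions,
\[
\sum_\tau\dv\big(e^{-V}(\mu_\omega\mathbf 1_{\omega=\tau}-\mu_\omega\mu_\tau)\nabla\phi_\tau\big)=0\qquad(\omega\in\Omega).
\]
The matrix in this system vanishes on constant vectors, and becomes invertible once a row and the corresponding column, indexed by $\omega_0$, are removed. The Laplacians of the differences $\phi_\tau-\phi_{\omega_0}$ are thus linear combinations of their first derivatives, with smooth coefficients. By elliptic regularity these differences are smooth, and so is $\phi$.

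Testing against $u=\chi^2\phi$ for a cutoff function $\chi$ gives $\|\chi\mathsf D\phi\|\le2\|\phi\nabla\chi\|$. Letting $\chi\to1$ with $\nabla\chi\to0$ uniformly, we get $\mathsf D\phi=0$, so each $\phi_\omega-\phi_{\omega_0}$ is constant. Hence $\E\la b\phi\ra$ is a linear combination of the numbers $\E[\mu_\omega b_\omega]$. By transitivity these numbers are all equal, and their sum is zero.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p.convex}]
By continuity, we may take $\gamma>0$ and work on $\R_+\times\cQ^k$. Consider the tree with leaves $\alpha\in\mathbb N^{k+1}$. To the children of each vertex of depth $j$, attach the arrival times of an independent Poisson process of rate one, raised to the power $-1/m_j$, and independent copies of $g_j$. Let $v_\alpha$ be the product of the weights, and $g^\alpha$ the list of Gaussian vectors, along the path to $\alpha$. The basic identity for Ruelle cascades \cite[Theorem~2.9]{Pan} states that
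\[
X_{-1}=\E\log\sum_\alpha v_\alpha e^{X_k(g^\alpha)}-\E\log\sum_\alpha v_\alpha,
\]
both terms being finite. By monotone convergence, it suffices to prove that the first term is concave in $(t,q)$ when each vertex keeps only its first $n$ children.

We relabel these children in a uniformly random order, independently at each vertex. Their arrival times then have the law of $(\Theta U_1,\dots,\Theta U_n)$, where $\Theta$ has the Gamma law of shape $n+1$, the $U_i$ are uniform on $[0,1]$, and all are independent. The variables $\log\Theta$ and $\log U_i$ have log-concave laws, hence so does the vector $(\log v_\alpha)$. Its law is invariant under cyclic shifts of each coordinate of $\alpha$. We apply Lemma~\ref{l.concave} on $\Omega=\Sigma\times\{1,\dots,n\}^{k+1}$, with the group generated by these shifts and the symmetries of $\Sigma$. The covariance of the energies is invariant and linear in $(t,q)$, and the deterministic terms in $X_k$ are linear as well.
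\end{proof}

\section{The Hopf formula and the lower bound}\label{s.hopf}

From now on, an integral sign without bounds stands for $\int h=(1-\gamma)\int_0^1h(u)\,du$. For a step function, this is $\delta\sum_jh_j$.

\begin{definition}
A convex and $L^1$-Lipschitz function $\Psi:\cQ\to\R$ is \textbf{admissible} if it is smooth on each $\cQ^k$, with $\partial_{r_{j,s}}\Psi(r)=\delta p^\Psi_{j,s}(r)$, where $p^\Psi(r)\in\cQ^k$, $p^\Psi(r)\le\lambda$, and
\begin{equation}\label{e.block}
r_{j,s}=r_{j+1,s}\quad\Longrightarrow\quad p^\Psi_{j,s}(r)=p^\Psi_{j+1,s}(r).
\end{equation}
\end{definition}

By \eqref{e.block} and the chain rule, the path $p^\Psi(r)$ does not depend on the grid used to represent $r$. If $w$ is homogeneous, then $F^\gamma_w(0,\cdot)$ is admissible. Indeed, the species are independent at $t=0$, so $r_{j,s}=r_{j+1,s}$ implies $M_j=M_{j+1}$. The other properties come from Lemma~\ref{l.der} and Proposition~\ref{p.convex}.

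We fix $t\ge0$, $q\in\cQ$ and an admissible $\Psi$, and set
\begin{gather*}
\cJ(r,p)=\Psi(r)+\int\big(p\cdot(q-r)+t\xi(p)\big),\\
\Hopf(\Psi)=\sup_{p\in\cQ}\inf_{r\in\cQ}\cJ(r,p),\qquad\cK(r)=\cJ(r,p^\Psi(r)).
\end{gather*}
We also fix a constant $L$ with $L\ge|q_s|_{L^\infty}+t\partial_s\xi(1,\dots,1)$ for all $s$. Let $\cR$ be the set of step paths whose coordinates are at most $L+1$. We use the penalty $\pi(r)=\frac12\int|(r-L)_+|^2$, where the positive part is taken coordinatewise, and we write
\[
\widetilde p(r)=p^\Psi(r)+(r-L)_+ .
\]
Thus $\delta\widetilde p$ is the gradient of $\Psi+\pi$ on $\cQ^k$. The penalty has no cost, in the sense that
\begin{equation}\label{e.pen}
\widetilde p(r)\le\lambda\quad\Longrightarrow\quad r\in\cR\ \text{ and }\ \cJ(r,\widetilde p(r))+\pi(r)\le\cK(r).
\end{equation}
Indeed, the choice of $L$ gives $\cJ(r,\widetilde p(r))-\cK(r)\le\int\sum_s(r_s-L)_+(L-r_s)=-2\pi(r)$.

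By a \textbf{block} of $r\in\cQ^k$ for the species $s$, we mean a maximal interval of indices $j$ on which $r_{j,s}$ is constant. The next observation deals with the boundary of the cone.

\begin{lemma}\label{l.contact}
Let a $C^1$ function on $\cQ^k$ have a maximum at $r$, with gradient $d$ at this point. If $j\mapsto d_{j,s}$ is nondecreasing on every block, then $d\le0$, and $d_{j,s}=0$ whenever $r_{j,s}>0$.
\end{lemma}

\begin{proof}
Let $\{i,\dots,l\}$ be a block. We can raise $r_{l,s}$ without leaving the cone, so $d_{l,s}\le0$. If $r_{i,s}>0$, we can also lower $r_{i,s}$, so $d_{i,s}\ge0$. Monotonicity gives the result.
\end{proof}

\begin{proposition}\label{p.hopf}
For every admissible $\Psi$, we have
\[
\Hopf(\Psi)=\sup_{p\in\cQ,\ p\le\lambda}\ \inf_{r\in\cR}\cJ(r,p)=\sup_{r\in\cR}\cK(r).
\]
\end{proposition}

\begin{proof}
Suppose that $p_s(u)>\lambda_s$ for some $s$ and $u$, where we may take $u$ dyadic. Since $\Psi(r)\le\Psi(0)+\int\lambda\cdot r$, large multiples of $\mathbf 1_{[u,1)}e_s$ show that $\inf_{\cQ}\cJ(\cdot,p)=-\infty$. So the first quantity is at most the second.

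Let $p\in\cQ^k$ with $p\le\lambda$. Because of the penalty, $\int p\cdot r-\Psi(r)-\pi(r)$ has a maximizer $r$ on $\cQ^k$. By Lemma~\ref{l.contact} and \eqref{e.block}, we have $p\le\widetilde p(r)$, with equality in each coordinate where $r$ is positive. In the other coordinates, $\widetilde p(r)$ agrees with $p^\Psi(r)$. Thus $\widetilde p(r)\le\lambda$. Since $q\ge0$ and $\xi$ is nondecreasing on $\R_+^\sS$, we get from \eqref{e.pen} that $r\in\cR$ and
\[
\cJ(r,p)\le\cJ(r,\widetilde p(r))\le\cK(r).
\]
As $\inf_\cR\cJ(\cdot,p)$ is $L^1$-continuous in $p\le\lambda$, the second quantity is at most the third.

Finally, the convexity of $\Psi$ and the density of step paths give $\cK(r)=\inf_{\cQ}\cJ(\cdot,p^\Psi(r))\le\Hopf(\Psi)$.
\end{proof}

Now let $w$ be homogeneous and $\Psi=F_w^\gamma(0,\cdot)$. By Proposition~\ref{p.convex}, $F_w^\gamma$ lies above its tangent plane at $(0,r)$, for every step path $r$. By \eqref{e.der1}, this reads
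\begin{equation}\label{e.tangent}
F^\gamma_w(t,q)\ge\cK(r)+t\delta\sum_j\big(\bE\la\xi(R)\ra_j-\xi(P_j)\big),
\end{equation}
where the sum is evaluated at the parameters $(0,r)$.

\begin{proposition}[Lower bound]\label{p.lower}
For every $\gamma\in[0,1)$, we have $F_N^\gamma(t,q)\ge f^\gamma(t,q)$.
\end{proposition}

\begin{proof}
Take $w=2^{-N}$ in \eqref{e.tangent}. At $(0,r)$ and under $\bE\la\cdot\ra_j$, the signs $\sigma_i\sigma_i'$ are independent, with means in $[0,1]$. The mean of a product of such signs, with repetitions allowed, is at least the product of their means. Since $\xi$ has nonnegative coefficients, $\bE\la\xi(R)\ra_j\ge\xi(P_j)$. We conclude with Proposition~\ref{p.hopf}.
\end{proof}

\section{Concentration of the overlap}\label{s.conc}

In this section, all constants are absolute, and variances are taken under $\bP$.

\begin{proposition}\label{p.conc}
Let $w$ be homogeneous, $(t,q)\in\R_+\times\cQ^k$, $s\in\sS$ and $\eps>0$. If $\bE|A_j|^2\le\eps N^2$ for all $0\le j\le k$, then
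\[
\delta\sum_{j=0}^k\bE\la(R_s-P_{j,s})^2\ra_j\le C\min\big\{\eps^{1/2},\ \gamma^{-1/3}\eps^{2/3}\big\}.
\]
\end{proposition}

\begin{proof}
We index the levels by a real number $m\in[\gamma,1)$: for $m_j\le m<m_{j+1}$, we write $X_m$, $M_m$, $\Gamma_m$, $A_m$, $\cF_m$ and $P(m)$ for $X_j$, $M_j$, $\Gamma_j$, $A_j$, $\cF_j$ and $P_{j,s}$. The quantity to be bounded is $\int_\gamma^1V(m)\,dm$, where
\begin{equation}\label{e.V}
V(m)=N^{-2}\big(\bE|\Gamma_m|^2+2\bE[M_m\cdot\Gamma_mM_m]+\Var(|M_m|^2)\big)\le1.
\end{equation}
By \eqref{e.A}, we have $m\Gamma_m\le A_m$, and thus
\begin{equation}\label{e.traces}
\bE\tr(A_m\Gamma_m)\le\eps N^2/m,\qquad\bE|\Gamma_m|^2\le\eps N^2/m^2.
\end{equation}

\emph{Step 1. Averages over a window.}
Let $Y_m=|\sigma_s-M_m|^2/N$, so that $\bE Y_m=\lambda_s-P(m)$. Let $Y_J$ be the average of $Y_m$ over an interval $J\subseteq[\gamma,1)$. We show that
\begin{equation}\label{e.window}
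\Var(Y_J)\le\frac{4\eps}{|J|\inf J}.
\end{equation}
The Brascamp--Lieb inequality \cite{BL} states that under a density $e^{-U}$ with $\nabla^2U>0$, the variance of a function $Y$ is at most the mean of $\nabla Y\cdot(\nabla^2U)^{-1}\nabla Y$. By \eqref{e.density}, it applies to the law of $g$ given $\sigma$, with
\[
\nabla^2U=\mathrm{Id}+\int_\gamma^1\nabla_g^2X_m\,dm.
\]
We have $\nabla_gY_m=-\frac2N\nabla_g\nabla_xX_m(\sigma_s-M_m)$. Since the Hessian of $X_m$ in $(g,x)$ is nonnegative, every vector $v$ satisfies
\[
|v\cdot\nabla_gY_m|\le\frac2N\big(v\cdot\nabla_g^2X_mv\big)^{1/2}\big((\sigma_s-M_m)\cdot A_m(\sigma_s-M_m)\big)^{1/2}.
\]
We average over $J$, use the Cauchy--Schwarz inequality and optimize in $v$, to get
\[
\nabla_gY_J\cdot(\nabla^2U)^{-1}\nabla_gY_J\le\frac4{N^2|J|^2}\int_J(\sigma_s-M_m)\cdot A_m(\sigma_s-M_m)\,dm.
\]
The integrand has expectation $\bE\tr(A_m\Gamma_m)$. So \eqref{e.traces} bounds $\bE\Var(Y_J\mid\sigma)$ by the right side of \eqref{e.window}. The symmetries of $\Sigma$, acting jointly on $H_N$, $z$ and $\sigma$, preserve the law of these variables and the value of $Y_J$. Since they act transitively, $\bE[Y_J\mid\sigma]$ is constant, and \eqref{e.window} follows.

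\emph{Step 2. From windows to a single level.}
Let $\nu$ be the Stieltjes measure of $P(\cdot)$ on $(\gamma,1)$; its mass is at most $1$. Fix $m\in(\gamma,1)$ and
\[
0<\ell\le d(m):=\min\{m-\gamma,\ 1-m,\ m/2\}.
\]
We show that
\begin{equation}\label{e.level}
V(m)\le C\rho^2,\qquad\text{where }\ \rho^2=\frac\eps{m\ell}+\nu([m-\ell,m+\ell])^2.
\end{equation}
Let $Y_-$ and $Y_+$ be the averages of $Y$ over $[m-\ell,m)$ and $[m,m+\ell)$. Their means differ by at most $\rho$. By \eqref{e.window}, we have $\Var(Y_\pm)\le8\rho^2$, and so $\bE(Y_--Y_+)^2\le C\rho^2$.

We denote conditional expectations given $\cF_m$ by a hat. The martingale property gives $\widehat Y_{m'}\le\widehat Y_m$ for $m'\ge m$, and $\widehat Y_{m'}=\widehat Y_m+|M_m-M_{m'}|^2/N$ for $m'\le m$. Let $\overline M$ be the average of $M$ over $[m-\ell,m)$, and $E=M_m-\overline M$. By Jensen's inequality, almost surely,
\[
\widehat Y_+\le\widehat Y_m\le\widehat Y_m+|E|^2/N\le\widehat Y_-.
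\]
Conditional expectation is a contraction in $L^2$, and $\widehat Y_m=\lambda_s-|M_m|^2/N$. We deduce that
\[
\Var(|M_m|^2)\le C\rho^2N^2,\qquad\bE|E|^4\le C\rho^2N^2.
\]
Since $\ell\le m$, \eqref{e.traces} gives $\bE|\Gamma_m|^2\le\rho^2N^2$. By the Cauchy--Schwarz inequality, $\bE[E\cdot\Gamma_mE]\le C\rho^2N^2$. Finally, since $|\sigma_s|^2$ is constant, we have $Y_--\widehat Y_-=-\frac2N\overline M\cdot(\sigma_s-M_m)$, so that
\[
4\,\bE[\overline M\cdot\Gamma_m\overline M]\le N^2\Var(Y_-)\le8\rho^2N^2.
\]
As $M_m=\overline M+E$, all three terms in \eqref{e.V} are now bounded, and \eqref{e.level} holds.

\emph{Step 3. Choice of the width.}
Let
\[
h(m)=\frac1{d(m)}+\sup_{\ell>0}\frac{\nu([m-\ell,m+\ell])}\ell.
\]
We claim that $V(m)\le C(\eps h(m)/m)^{2/3}$. If $\eps h(m)\ge m$, this follows from $V\le1$. Otherwise, $\ell=(\eps/(mh(m)^2))^{1/3}$ satisfies $\ell\le1/h(m)\le d(m)$, and we apply \eqref{e.level}.

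By the Hardy--Littlewood maximal inequality for measures, the set $\{m\in(\gamma,1):h(m)>y\}$ has Lebesgue measure at most $C/y$. The integral of $h^{2/3}$ over a set of measure at most $u$ is therefore at most
\[
\int_0^\infty\tfrac23y^{-1/3}\min\{u,C/y\}\,dy\le Cu^{1/3}.
\]
Hence the integral of $V$ over $[u,2u]\cap(\gamma,1)$ is at most $C\eps^{2/3}u^{-1/3}$. Summing a geometric series gives the same bound over $[u,\infty)\cap(\gamma,1)$. We conclude by taking $u=\gamma$, or by taking $u=\eps^{1/2}$ and using $V\le1$ below $u$.
\end{proof}

\section{Contact points and the upper bound}\label{s.upper}

\begin{proposition}[Upper bound]\label{p.upper}
Let $w$ be homogeneous and $F=F^\gamma_w$. Let $\Psi$ be admissible, and assume that for all $k$, $r\in\cQ^k$, $j$ and $s$,
\begin{enumerate}
\item[(a)] $\partial_{r_{j,s}}p^\Psi_{j,s}(r)\le20$;
\item[(b)] if $r_{j,s}=0$, then $p_{j,s}^\Psi(r)\le P_{j,s}(t',q')$ for all $(t',q')\in\R_+\times\cQ^k$.
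\end{enumerate}
Then
\[
F(t,q)\le\Hopf(\Psi)+\sup_{r\in\cR}\{F(0,r)-\Psi(r)\}+C_\xi\,t\min\big\{N^{-1/2},\ \gamma^{-1/3}N^{-2/3}\big\}.
\]
\end{proposition}

\begin{proof}
For fixed $L$, both sides are $L^1$-continuous in $q$, by Proposition~\ref{p.hopf}. We may thus assume that $q\in\cQ^k$, and refine the grid so that $\delta\le1/N$. For $\theta\in[0,1]$ and $r\in\cQ^k$, set
\[
U(\theta,r)=F\big(\theta t,\ \theta q+(1-\theta)r\big)-(1-\theta)\big(\Psi(r)+\pi(r)\big).
\]
For $\theta<1$, the penalty ensures that $U(\theta,\cdot)$ has a maximizer $r$ on $\cQ^k$. Below, $P$, $M_j$, $A_j$ and $\la\cdot\ra_j$ refer to the parameters $(\theta t,\theta q+(1-\theta)r)$.

\emph{Step 1. First-order condition.}
The gradient of $U$ in $r$ is $(1-\theta)\delta(P-\widetilde p(r))$. On each block of $r$, the path $P$ is nondecreasing and $\widetilde p(r)$ is constant. Lemma~\ref{l.contact}, together with (b) for the coordinates where $r$ vanishes, gives
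\begin{equation}\label{e.first}
P=\widetilde p(r).
\end{equation}
In particular, $\widetilde p(r)\le\lambda$, so \eqref{e.pen} applies and $r\in\cR$.

\emph{Step 2. Second-order condition.}
Fix $s$, and let $l$ be the last index of a block. We can raise $r_{l,s}$ within the cone, and the derivative of $U$ in this direction is zero. The second derivative from the right is therefore nonpositive. By (a), this gives $(1-\theta)\partial_{q_{l,s}}P_{l,s}\le21$. Using \eqref{e.der2} and $\delta N\le1$, we obtain
\begin{equation}\label{e.susc}
\bE|A_l|^2\le\frac{14N}{1-\theta}.
\end{equation}
If $j<l$ is in the same block, then $P_{j,s}=P_{l,s}$ by \eqref{e.first}. The martingale $M$ is thus almost surely constant between the times $j$ and $l$, and \eqref{e.A} gives $A_j=\bE[A_l\mid\cF_j]$. By Jensen's inequality, \eqref{e.susc} holds at every level.

We apply Proposition~\ref{p.conc} to each species, with $\eps=14/((1-\theta)N)$. Expanding $\xi$ to second order around $P_j$, we get
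\begin{equation}\label{e.err}
\delta\sum_j\big(\bE\la\xi(R)\ra_j-\xi(P_j)\big)\le C_\xi(1-\theta)^{-2/3}\min\big\{N^{-1/2},\ \gamma^{-1/3}N^{-2/3}\big\}.
\end{equation}

\emph{Step 3. Integration.}
Let $W(\theta)$ be the maximum of $U(\theta,\cdot)$ over the compact set $\cR\cap\cQ^k$. This function is Lipschitz on $[0,1]$, and by Step~1 it is the maximum over $\cQ^k$ when $\theta<1$. We have $W(1)=F(t,q)$ and $W(0)\le\sup_\cR\{F(0,\cdot)-\Psi\}$. If $W$ is differentiable at $\theta\in(0,1)$ and $r$ is a maximizer, then
\[
W'(\theta)=\partial_\theta U(\theta,r)=\cJ(r,P)+\pi(r)+t\delta\sum_j\big(\bE\la\xi(R)\ra_j-\xi(P_j)\big).
\]
By \eqref{e.first}, \eqref{e.pen} and Proposition~\ref{p.hopf}, we have $\cJ(r,P)+\pi(r)\le\Hopf(\Psi)$. It remains to use \eqref{e.err} and integrate over $\theta$.
\end{proof}

\section{Proof of the main results}\label{s.main}

The last ingredient is the regularity in $\gamma$ of the one-spin problem.

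\begin{lemma}\label{l.smooth}
Let $r$ be a scalar step path bounded by $T$, and write $\partial_{r_j}\psi^\gamma_\circ(r)=\delta p_j^\gamma$. The first two derivatives of $\psi^\gamma_\circ(r)$ and of $p_j^\gamma$ with respect to $\gamma\in[0,1)$ are bounded by a constant depending only on $T$.
\end{lemma}

\begin{proof}
Primes denote derivatives in $x$, and dots denote derivatives in $\gamma$. Let $\zeta(v)=m_j$ for $v\in[r_{j-1},r_j)$, so that $|\dot\zeta|\le1$ and $\ddot\zeta=0$. Let $\phi$ solve
\begin{equation}\label{e.parisi}
\partial_v\phi+\phi''+\zeta(\phi')^2=0\quad\text{on }[0,r_k]\times\R,\qquad\phi(r_k,x)=\log\cosh x-r_k.
\end{equation}
If $B$ is a Brownian motion with variance $2v$ at time $v$, we can take $X_j=\phi(r_j,B_{r_j})$, and $\psi^\gamma_\circ(r)=-\phi(0,0)$. We have $|\phi'|\le1$ and $|\phi(v,x)|\le|x|+C$. The Cole--Hopf formula and an induction over the steps show that the derivatives of $\phi$ in $(x,\gamma)$ of positive order are bounded, with bounds that may depend on $k$. We now make some of these bounds uniform.

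The functions $u=\dot\phi$ and $u=\ddot\phi$ vanish at $v=r_k$ and solve $\partial_vu+u''+2\zeta\phi'u'=-h$, with
\[
h=\dot\zeta(\phi')^2\qquad\text{and}\qquad h=4\dot\zeta\phi'\dot\phi'+2\zeta(\dot\phi')^2
\]
respectively. Duhamel's formula and the gradient bound for the heat kernel give
\[
\|u'(v)\|_\infty\le\int_v^{r_k}(\tau-v)^{-1/2}\big(2\|u'(\tau)\|_\infty+\|h\|_\infty\big)\,d\tau.
\]
Iterating this inequality once and applying Gronwall's lemma, we get $\|u'\|_\infty\le C\|h\|_\infty$, and then $\|u\|_\infty\le C\|h\|_\infty$, with $C=C(T)$. This bounds $\dot\phi$ and $\dot\phi'$, and then $\ddot\phi$ and $\ddot\phi'$. The claim for $\psi_\circ^\gamma$ follows. Finally,
\[
p_j^\gamma=\E\Big[\phi'(r_j,B_{r_j})^2\exp\Big(X_k-\frac{1-\gamma}{k+1}\sum_{i=0}^kX_i-\gamma X_{-1}\Big)\Big].
\]
The exponent and its first two derivatives in $\gamma$ are bounded by $C(1+\sup_{[0,T]}|B|)$, which has all exponential moments. We conclude by differentiating under the expectation.
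\end{proof}

\begin{proof}[Proof of Theorems~\ref{t.main} and~\ref{t.frac}]
Let $e(\gamma)=F_N^\gamma(t,q)-f^\gamma(t,q)$. We apply Proposition~\ref{p.upper} with $w=2^{-N}$ and $\Psi=\psi^\gamma=F_N^\gamma(0,\cdot)$. Assumption (a) holds because \eqref{e.der2} for one spin gives $\partial_{r_j}p_j^\gamma\le8$. Assumption (b) holds because $p_j^\gamma=0$ when $r_j=0$, by symmetry. Together with Proposition~\ref{p.lower}, this gives
\begin{equation}\label{e.both}
0\le e(\gamma)\le C_\xi\,t\min\big\{N^{-1/2},\ \gamma^{-1/3}N^{-2/3}\big\}\qquad(0\le\gamma<1).
\end{equation}

By Proposition~\ref{p.hopf}, $f^\gamma(t,q)$ is the supremum of $\cK(r)$ over the set $\cR$, which does not depend on $\gamma$. By Lemma~\ref{l.smooth}, we have $|\partial_\gamma^2\cK(r)|\le C$ on $\cR$. So $f^\gamma(t,q)+C\gamma^2$ is convex in $\gamma$. By Lemma~\ref{l.gamma}, $e(\gamma)-C\gamma^2$ is concave.

Let $h=N^{-2/7}/4$. For $\gamma\ge h$, \eqref{e.both} gives $e(\gamma)\le CN^{-4/7}$. For $0\le\gamma<h$, concavity and \eqref{e.both} give
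\[
e(\gamma)\le2e(\gamma+h)-e(\gamma+2h)+2Ch^2\le Ch^{-1/3}N^{-2/3}+2Ch^2\le CN^{-4/7}.
\]

Multiplying the sizes of all species by the same integer does not change $f^\gamma$. So $\gamma\mapsto f^\gamma(t,q)$ is a limit of concave $C$-Lipschitz functions. It is both concave and semiconvex, and thus has a $C$-Lipschitz derivative.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c.fluct}]
We drop the arguments $(t,0)$. The two theorems give, uniformly in $\gamma\in[0,1)$,
\begin{equation}\label{e.expansion}
F_N^\gamma=f-\tfrac12\varsigma^2\gamma+O(\gamma^2+N^{-4/7}).
\end{equation}
By concavity, $\Var(\log Z_N)=-2N\partial_\gamma F_N^\gamma|_{\gamma=0}\le2N(F^0_N-F_N^\gamma)/\gamma$. The choice $\gamma=N^{-2/7}/2$ gives the variance bound. Letting $N\to\infty$ with $\lambda$ fixed, we also see that $\varsigma^2\ge0$.

Let $W_N=N^{-1/2}(\log Z_N+Nf)$ and $\theta>0$. Taking $\gamma=\theta N^{-1/2}$ in \eqref{e.expansion}, we get
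\[
\log\E e^{\theta W_N}=\tfrac12\varsigma^2\theta^2+O(N^{-1/14}).
\]
The laws of $W_N$ tilted by $e^{W_N}$ thus have Laplace transforms that converge near the origin, so they converge weakly to $\mathcal N(\varsigma^2,\varsigma^2)$. Undoing the tilt, the law of $W_N$ converges vaguely, hence weakly, to $\mathcal N(0,\varsigma^2)$.

To decide when $\varsigma^2$ vanishes, we use the Hermite expansion, as in \cite{Cha}. Write $\sqrt{2t}H_N(\sigma)=g\cdot x(\sigma)$ and $v_n=|\E\nabla_g^n\log Z_N|^2/n!$. Then
\[
\Var(\log Z_N)=\sum_{n\ge1}v_n,\qquad\sum_{n\ge1}nv_n=\E|\nabla_g\log Z_N|^2\le CN.
\]

Suppose that $t\nabla\xi(0)=0$. The tensor $\nabla_g^n\log Z_N$ is a fixed linear combination of Gibbs averages $\la x(\sigma^{l_1})\otimes\dots\otimes x(\sigma^{l_n})\ra$ over replicas. The squared norm of the expectation of such an average is the mean of $\prod_i2tN\xi(R(\sigma^{l_i},\tilde\sigma^{l_i}))$, where the $\tilde\sigma^l$ come from an independent copy of the system. By symmetry, each pair $(\sigma^l,\tilde\sigma^l)$ consists of independent uniform configurations. Since $t|\xi(R)|\le C|R|^2$, H\"older's inequality bounds $v_n$ uniformly in $N$. So $\Var(\log Z_N)\le C_n+CN/n$ for every $n$. The variance of $W_N$ thus tends to zero, and $\varsigma^2=0$.

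Suppose now that $t\partial_s\xi(0)>0$. The energy then contains independent Gaussian fields of variance $2t\partial_s\xi(0)$ on $I_s$. Keeping only their diagonal terms in $v_2$ gives $v_2\ge cN(\lambda_s-\E\la R_s\ra)^2$. We use the convexity of $\overline F_N$ along the constant paths $he_s$, together with $\overline F_N(t,0)\ge0$ and $\partial_t\overline F_N\le\xi(\lambda)$. For a standard Gaussian $z$, this gives
\[
\E\la R_s\ra\le\frac{\overline F_N(t,he_s)}h\le\lambda_s-\frac{\lambda_s\E\log\cosh(\sqrt{2h}\,z)-t\xi(\lambda)}h.
\]
For a large fixed $h$, the last fraction is positive. So $\Var(\log Z_N)\ge cN$ for fixed $\lambda$, and the variance bound forces $\varsigma^2>0$.
\end{proof}

\section{Non-centered spins}\label{s.field}

We write $\eta=\sqrt{\log(2N)/N}$, which lies in $(0,1)$. For a nonempty slice $\Sigma_a$, we let $F_{N,a}^\gamma$ be the free energy with weight $2^{-N}\mathbf 1_{\Sigma_a}$, and $F_{N,a}=F^0_{N,a}$. We first estimate the cost of restricting the configurations to a subset.

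\begin{lemma}\label{l.restrict}
Let $q\in\cQ^k$, and let $B$ be a set of configurations on which $w$ is not identically zero. Let $\bP$ and $\bP^B$ be the laws associated with $w$ and $w\mathbf 1_B$, and set $D=N(F^\gamma_{w\mathbf 1_B}-F^\gamma_w)(t,q)\ge0$. Then $\bP(\sigma\in B)\le e^{-\gamma D}$, and the relative entropy of $\bP^B$ with respect to $\bP$ is at most $D$.
\end{lemma}

\begin{proof}
Let $X^B_j$ be given by \eqref{e.rec} with the weight $w\mathbf 1_B$. Set $D_j=X_j-X_j^B\ge0$ and $D_{k+1}=0$, so that $D_{-1}=D$. The bound $\bP(\sigma\in B\mid\cF_j)\le e^{-m_{j+1}D_j}$ is an equality for $j=k$. It passes from $j$ to $j-1$, because $m_j\le m_{j+1}$ and $\bE[e^{-m_jD_j}\mid\cF_{j-1}]=e^{-m_jD_{j-1}}$. The case $j=-1$ is the first claim.

By the chain rule, the relative entropy is $\sum_{j=0}^{k+1}m_j\bE^B[D_{j-1}-D_j]$, and each term is nonnegative. If $m_0=0$, we have $\bE^BD_0=D_{-1}$. So all the increments $\bE^B[D_{j-1}-D_j]$ are nonnegative, and since $m_j\le1$, the sum is at most $D$.
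\end{proof}

Let $r$ be a scalar step path and $|b|<1$. For one spin, we have $\partial_y\psi_\circ(r;y)=-\bE\sigma$, $\partial_y^2\psi_\circ(r;y)=-A_{-1}<0$, and $\psi_\circ(r;y)=-|y|+O(1)$. The supremum in \eqref{e.psia} is thus attained at a unique $y$, which is smooth in $(r,b)$ and characterized by $\bE\sigma=b$. We set $w_b(\sigma)=e^{y(\sigma-b)}/2$. For $b=\pm1$, the supremum is approached as $y\to\pm\infty$, and we set $w_b=\frac12\mathbf 1_{\{b\}}$. In all cases, $\varphi_b(r)$ is the one-spin free energy with weight $w_b$.

For $r\in\cQ^k$, let $w^*$ be the product of these weights over the sites, with parameters $(r_s,a_s)$ on $I_s$. It has the following properties at $(0,r)$:
\begin{itemize}
\item $w^*=2^{-N}$ on $\Sigma_a$, and $F_{w^*}(0,r)=\psi_a(r)$;
\item under its law $\bP$, the sites are independent, and $\bE\sigma_i=a_s$ for $i\in I_s$;
\item its path $P$ equals $p^{\psi_a}(r)$, by the envelope theorem.
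\end{itemize}
The same construction works for $\gamma>0$, and defines $\psi_a^\gamma$.

\begin{lemma}\label{l.psia}
Let $\gamma=0$ and $r\in\cR$.
\begin{enumerate}
\item If $\Sigma_a$ is nonempty, then $0\le F_{N,a}(0,r)-\psi_a(r)\le C\eta$.
\item For all $a,a'\in[-1,1]^\sS$, we have $|\psi_a(r)-\psi_{a'}(r)|\le C\sum_s\lambda_s|a_s-a_s'|^{1/2}$.
\item The function $\psi_a$ is admissible. If $\Sigma_a$ is nonempty, it satisfies the assumptions of Proposition~\ref{p.upper} with $w=2^{-N}\mathbf 1_{\Sigma_a}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The lower bound follows from $2^{-N}\mathbf 1_{\Sigma_a}\le w^*$. For the upper bound, we build $w^*$ with $\gamma=\eta$. A binomial law with an integer mean has its mode at the mean, so $\bP(\sigma\in\Sigma_a)\ge(N+1)^{-|\sS|}$. Lemma~\ref{l.restrict} gives
\[
F^\eta_{N,a}(0,r)-\psi^\eta_a(r)\le\frac{|\sS|\log(N+1)}{\eta N}\le C\eta.
\]
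By Lemma~\ref{l.gamma}, returning to $\gamma=0$ changes each term by at most $C\eta$.

(2) For $|b|<1$, we have $\partial_b\varphi_b=y$, where $\phi'(0,y)=b$ and $\phi$ solves \eqref{e.parisi}. The function $u=1-\phi'$ solves $\partial_vu+u''+2\zeta\phi'u'=0$. The drift is bounded by $2$ and the terminal value by $2e^{-2x}$, so the Feynman--Kac formula gives $1-b\le Ce^{-2y}$. By symmetry, $|y|\le C-\frac12\log(1-|b|)$. This bound is square integrable in $b$, so $\varphi_b$ is H\"older continuous of order $1/2$ on $(-1,1)$. The estimate extends to the endpoints because $b\mapsto\varphi_b$ is convex and lower semicontinuous.

(3) The convexity of $\psi_a$ is proved in \cite{BM}. It also follows from (1) and Proposition~\ref{p.convex} for rational $a$, since $L$ is arbitrary, and then from (2) for all $a$. The other requirements for admissibility follow from the properties of $w^*$.

If $r_{j,s}=0$, then $p_{j,s}^{\psi_a}(r)=\lambda_sa_s^2$. On the slice, the coordinates of $M_j$ add up to $a_s|I_s|$, so $P_{j,s}\ge\lambda_sa_s^2$. This proves (b).

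For (a), we consider one spin. If $b=\pm1$, then $P_j=1$ and there is nothing to prove. Otherwise, $P_j=P_j(r,y)$, and differentiating $\partial_y\psi_\circ=-b$ gives $\partial_{r_j}y=\delta\,\partial_yP_j/A_{-1}$. By \eqref{e.der2}, the total derivative of $P_j$ in $r_j$ is thus at most $8+\delta(\partial_yP_j)^2/A_{-1}$. From the definition of $\bP$ and \eqref{e.A},
\[
\partial_yP_j=\bE\Big[2M_jA_j+M_j^2\sum_{i=0}^jm_i(M_i-M_{i-1})\Big],\qquad A_{-1}=\bE A_j+\sum_{i=0}^jm_i\bE(M_i-M_{i-1})^2\le1.
\]
The martingale increments are orthogonal, so $|\partial_yP_j|\le3A_{-1}^{1/2}$. The total derivative is at most $17$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.field}]
By continuity, we may assume that $q$ is a step path.

\emph{Step 1. One slice.}
We show that $|F_{N,a}(t,q)-f_a(t,q)|\le C\eta$ for every nonempty slice. The upper bound on $F_{N,a}$ follows from Proposition~\ref{p.upper} and Lemma~\ref{l.psia}.

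For the lower bound, fix $r\in\cR$ and let $p=p^{\psi_a}(r)$. We work at the parameters $(0,r)$ with $\gamma=0$, and mark by $*$ the averages for the weight $w^*$. Under $\bE^*\la\cdot\ra_j^*$, the signs $\sigma_i\sigma_i'$ are independent and $R$ has mean $p_j$. Hoeffding's lemma gives
\[
\bE^*\big\la\exp(N|R-p_j|^2/4)\big\ra^*_j\le2^{|\sS|/2}.
\]
A pair $(\sigma,\sigma')$ at level $j$ is obtained by sampling the steps up to $j$ once and the later steps twice. By the chain rule and Lemmas~\ref{l.restrict} and~\ref{l.psia}, the law of this pair for the slice has relative entropy at most $2CN\eta$ with respect to its law for $w^*$. The entropy inequality then gives, for the slice,
\[
\bE\la|R-P_j|^2\ra_j\le\bE\la|R-p_j|^2\ra_j\le C\eta.
\]
The last term in \eqref{e.tangent} is therefore at least $-C\eta$. We take the supremum over $r\in\cR$ and use Proposition~\ref{p.hopf} and the inequality $F_{N,a}(0,\cdot)\ge\psi_a$, to obtain
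\[
F_{N,a}(t,q)\ge\Hopf(F_{N,a}(0,\cdot))-C\eta\ge f_a(t,q)-C\eta.
\]

\emph{Step 2. Summing over the slices.}
Restricting the weight of $\overline F{}^G_N$ to $\Sigma_a$ gives the free energy $F_{N,a}-G(\lambda a)$. For $\gamma=\eta$, some slice has probability at least $(N+1)^{-|\sS|}$ under the law $\bP$ of the unrestricted model. Lemmas~\ref{l.restrict} and~\ref{l.gamma} thus give
\[
0\le\min_{a:\,\Sigma_a\ne\emptyset}\{F_{N,a}(t,q)-G(\lambda a)\}-\overline F{}^G_N(t,q)\le C\eta.
\]
For each $a'\in[-1,1]^\sS$, there is a nonempty slice $\Sigma_a$ with $|a_s-a'_s|\le1/|I_s|$ for all $s$. By Lemma~\ref{l.psia}(2) and the middle expression in Proposition~\ref{p.hopf}, we have $|f_a-f_{a'}|\le CN^{-1/2}$. Also, $|G(\lambda a)-G(\lambda a')|\le C/N$. With Step~1, this proves the estimate.

\emph{Step 3. Optimality.}
Take one species, $\xi(x)=x$, $t=1/2$, $q=0$ and $G(x)=\beta x^2$. This is the random-field Curie--Weiss model, whose fluctuations are classical \cite{AP}. Let $Z$ be its partition function, let $(z_i)$ be its standard Gaussian fields, and for $b\in[-1,1]$ let
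\[
S_N(b)=\sum_{i=1}^N\big(\log\cosh(z_i+2\beta b)-\beta b^2-\tfrac12\big).
\]
We have $x^2\ge2bx-b^2$, with equality at $b=x$. So $\max_bS_N(b)\le\log Z\le\max_bS_N(b)+\log(N+1)$. By the uniform law of large numbers, $N^{-1}\E\log Z$ converges to $S=\max_b\E S_1(b)$. The infimum in the theorem therefore equals $-S$.

For large $\beta$, we have $\E S_1(1)\ge\beta-\log2-\frac12>\E S_1(0)$. The maximum $S$ is then attained at two points $\pm b_*$ with $b_*\ne0$, and
\[
\E\log Z\ge\E\max\{S_N(b_*),S_N(-b_*)\}=NS+\tfrac12\E|S_N(b_*)-S_N(-b_*)|\ge NS+c\sqrt N.
\]
The last inequality follows from the central limit theorem, since the difference is a sum of $N$ independent copies of a centered nonconstant variable.
\end{proof}

\end{document}
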